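# Splitting for the resolvent of a sum beyond the range condition: a sharp Dini–Lipschitz test and exact error tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel Douglas–Rachford and Dykstra-like algorithms of Combettes converge strongly to the resolvent at $r$ of a weighted sum $A$ of maximal monotone operators, provided that $r\in\operatorname{ran}(\mathrm{Id}+A)$ and that the errors are summable. For relaxation parameters with divergent sum and supremum less than 2, we weaken both hypotheses. Strong convergence, now to the resolvent of the closure of $A$, holds under two conditions. First, $r\in x+Ax$ can be solved up to a defect $o(1/\ln R)$ with operator values of norm at most $R$. Second, the error tolerances and an explicit weighted sum of them tend to 0. In infinite dimension, no slower decay of the defect and no other tolerance sequence guarantees strong convergence. For proper lower semicontinuous convex functions whose domains meet, both algorithms compute the proximity operator of the sum with no condition on the defect, provided that the tolerances and a Hilbert-type quadratic form in them tend to 0. This criterion is also necessary in infinite dimension. It admits all square-summable errors when the relaxation parameters stay away from 0.

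**Mathematics Subject Classification:** Primary 47H05; Secondary 47J25, 65K05, 90C25.

**Keywords:** Dini–Lipschitz condition, Douglas–Rachford algorithm, Dykstra's algorithm, nonsummable errors, proximity operator, resolvent

## 1 Introduction and notation

Let $\mathcal H$ be a real Hilbert space and let $A\colon\mathcal H\to2^{\mathcal H}$ be monotone. Its resolvent $J_A=(\mathrm{Id}+A)^{-1}$ is nonexpansive on $\operatorname{ran}(\mathrm{Id}+A)$, so it extends continuously to the closure of this set. The extension is $J_{\overline A}$, where $\overline A$ is the operator whose graph is the norm closure of that of $A$. We consider sums of $m\ge2$ maximal monotone operators,

$$A=\sum_{i=1}^m\omega_iA_i,\qquad \omega_i>0,\qquad\sum_{i=1}^m\omega_i=1.\tag{1}$$

Combettes [6, Theorems 2.8 and 3.3] gave two algorithms that use the resolvents of the operators $A_i$ separately and converge strongly to $J_Ar$. He assumed that $r\in\operatorname{ran}(\mathrm{Id}+A)$ and that the errors are summable. For subdifferentials and in the absence of errors, he removed the range condition for the second algorithm [6, Theorem 4.2]. The later methods of [1, 2, 9, 14] retain a range condition. Regularization gives access to $J_{\overline A}$ when $\overline A$ is maximal [3], but this does not describe the iterates of the two algorithms.

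Our aim is to determine how far these two hypotheses can be relaxed. We measure the failure of the range condition by

$$\Delta(R)=\inf\Big\{\Big\|r-x-\sum_{i=1}^m\omega_iu_i\Big\|\ \Big|\ x\in\mathcal H,\ (\forall i)\ u_i\in A_ix,\ \|u_i\|\le R\Big\}.\tag{2}$$

The range condition forces $\Delta(R)=0$ for large $R$, while $J_{\overline A}r$ exists if and only if $\Delta(R)\to0$. The dividing line for the algorithms turns out to be $\Delta(R)\ln R\to0$. This is the counterpart of the Dini–Lipschitz test for Fourier series [18].

Section 2 contains estimates for an abstract iteration that need not have a fixed point. In Section 3 we derive the convergence theorem for maximal monotone operators (Theorem 3.1) and show that its conditions are exact in infinite dimension (Theorem 3.5). Section 4 does the same for proximity operators (Theorem 4.2), where $\Delta$ plays no role and larger errors are allowed.

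Throughout, $(\varepsilon_n)_{n\in\mathbb N}$ is a sequence of tolerances in $[0,+\infty[$, and the relaxation parameters satisfy

$$0<\lambda_n\le\bar\lambda<2\quad\text{and}\quad\sum_{n\in\mathbb N}\lambda_n=+\infty.\tag{3}$$

Parameters that reach or approach 2, which [6, Theorem 2.8] permits, are not treated. For $k\le n$, we set

$$t_{k,n}=1+\sum_{j=k}^{n-1}\lambda_j,\qquad
\mathsf S_n=\sum_{k<n}\frac{\lambda_k\varepsilon_k}{t_{k+1,n}^{1/4}},\qquad
\mathsf H_n=\sum_{j,k<n}\frac{\lambda_j\varepsilon_j\,\lambda_k\varepsilon_k}{t_{j+1,n}+t_{k+1,n}}.\tag{4}$$

We also set $\tau=1-\bar\lambda/2$, so that

$$|1-\lambda_n|\le1-\tau\lambda_n.\tag{5}$$

All scalar products and norms are written $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$, and $\to$ means strong convergence. The class of proper lower semicontinuous convex functions on $\mathcal H$ is $\Gamma_0(\mathcal H)$. For $f\in\Gamma_0(\mathcal H)$, $f^*$ is the conjugate of $f$ and $\operatorname{prox}_f=J_{\partial f}$.

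## 2 Asymptotic behavior of a perturbed relaxation scheme

In this section, $\mathcal K$ and $\mathcal G$ are real Hilbert spaces, $\beta>0$, and $G\colon\mathcal K\to\mathcal K$ and $X\colon\mathcal K\to\mathcal G$ satisfy

$$(\forall z,z'\in\mathcal K)\quad\langle z-z'\mid Gz-Gz'\rangle\ge\|Gz-Gz'\|^2+\beta\|Xz-Xz'\|^2.\tag{6}$$

Set $T_n=\mathrm{Id}-\lambda_nG$ and $T_{k,n}=T_{n-1}\circ\cdots\circ T_k$, with $T_{n,n}=\mathrm{Id}$. We study the outputs $Xz_n$ of the iteration

$$z_{n+1}=T_nz_n+\lambda_ne_n,\qquad\|e_n\|\le\varepsilon_n.\tag{7}$$

Unless stated otherwise, $C$ denotes constants that depend only on $\bar\lambda$ and $\beta$.

### 2.1 Exact orbits

By (6), $G$ is monotone and nonexpansive, $X$ is Lipschitz continuous, and

$$\beta\|Xz-Xz'\|^2\le\|z-z'\|\,(\|Gz\|+\|Gz'\|).\tag{8}$$

**Lemma 2.1** *Let $z,z'\in\mathcal K$ and $k\le n$. Then:*

(i) *$T_n$ is nonexpansive.*

(ii) $\|GT_nz\|^2\le\|Gz\|^2-2\beta\lambda_n^{-1}\|XT_nz-Xz\|^2$.

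(iii) $\|GT_{k,n}z\|\le\|Gz'\|+C\,t_{k,n}^{-1/2}\|z-z'\|$.

*Proof.* (i): Expanding the square and using (6), we get

$$\|T_nz-T_nz'\|^2\le\|z-z'\|^2-\lambda_n(2-\lambda_n)\|Gz-Gz'\|^2.\tag{9}$$

(ii): Set $d=Gz-GT_nz$. By (6), $\lambda_n\langle Gz\mid d\rangle\ge\|d\|^2+\beta\|XT_nz-Xz\|^2$. Insert this in $\|GT_nz\|^2=\|Gz\|^2-2\langle Gz\mid d\rangle+\|d\|^2$ and use $\lambda_n\le 2$.

(iii): Set $d_j=GT_{k,j}z-GT_{k,j}z'$. Summing (9) and using the nonexpansiveness of $G$ gives
$$(2-\bar\lambda)\sum_{j=k}^{n-1}\lambda_j\|d_j\|^2+\|d_n\|^2\le\|z-z'\|^2.$$
Hence $\|d_j\|\le Ct_{k,n}^{-1/2}\|z-z'\|$ for some $j\in\{k,\dots,n\}$. For this $j$, (ii) yields $\|GT_{k,n}z\|\le\|GT_{k,j}z\|\le\|Gz'\|+\|d_j\|$. ☐

### 2.2 Perturbed orbits

We group the errors according to their age. Fix $n\in\mathbb N$, set $t=t_{0,n}$, and define $L\in\mathbb N$ by $2^L\le t<2^{L+1}$. For $0\le l\le L$, let $k_l$ be the largest $k\le n$ such that $t_{k,n}\ge2^l$. Set $k_{-1}=n$ and $k_{L+1}=0$. Then $k_0=n$ and $2^l\le t_{k_l,n}<2^l+2$ for $0\le l\le L$. Thus $t_{k_l,k_{l-1}}\ge\max\{1,2^{l-1}-1\}$, whence

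$$t_{k_l,k_{l-1}}\ge2^{l-2}\quad(0\le l\le L),\qquad t_{k_l,k_{l-1}}-1\ge2^{l-2}\quad(3\le l\le L).\tag{10}$$

Set $E_l=\sum_{k_{l+1}\le k<k_l}\lambda_k\varepsilon_k$. The indices in this sum are those $k<n$ for which $2^l\le t_{k+1,n}<2^{l+1}$. Therefore

$$\sum_{l=0}^L2^{-l/4}E_l\le2\mathsf S_n,\qquad\frac14\sum_{l=0}^L2^{-l}E_l^2\le\mathsf H_n\le6\sum_{l=0}^L2^{-l}E_l^2.\tag{11}$$

The last inequality follows from $\mathsf H_n\le\sum_{l,l'}2^{-|l-l'|/2}(2^{-l/2}E_l)(2^{-l'/2}E_{l'})$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$.

Given $v\in\mathcal K$, set $F_l=E_l$ for $l<L$, $F_L=E_L+\|z_0-v\|$, and
$$w_l=T_{k_l,k_{l-1}}z_{k_l}\ \ (0\le l\le L),\qquad w_{L+1}=T_{0,k_L}v,\qquad s_l=T_{k_{l-1},n}w_l\ \ (0\le l\le L+1).$$
Then $s_0=z_n$ and $s_{L+1}=T_{0,n}v$. By (7) and Lemma 2.1(i),

$$\|s_l-s_{l+1}\|\le\|z_{k_l}-w_{l+1}\|\le F_l\qquad(0\le l\le L).\tag{12}$$

**Proposition 2.2** *Let $v\in\mathcal K$, $n\in\mathbb N$, and $t=t_{0,n}$. Then*
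$$\|Xz_n-XT_{0,n}v\|\le C\big(\mathsf S_n+t^{-1/4}\|z_0-v\|+t^{1/4}\|Gv\|\big).$$

*Proof.* Lemma 2.1(iii), (10), and (12) give $\|Gw_l\|\le\|Gw_{l+1}\|+C2^{-l/2}F_l$. By Lemma 2.1(ii), $\|Gs_l\|$ and $\|Gs_{l+1}\|$ are therefore at most
$$\rho_l=\|Gv\|+C\sum_{j=l}^L2^{-j/2}F_j.$$
In view of (8) and (12),
$$\|Xs_l-Xs_{l+1}\|\le C\sqrt{\rho_lF_l}\le C(2^{l/4}\rho_l+2^{-l/4}F_l).$$
Summing over $l$ and exchanging the order of summation, we obtain
$$\|Xs_0-Xs_{L+1}\|\le C\Big(2^{L/4}\|Gv\|+\sum_{l=0}^L2^{-l/4}F_l\Big).$$
The claim now follows from (11). ☐

The next theorem replaces the existence of a zero of $G$ by an approximate inequality, at the price of a logarithm.

**Theorem 2.3** *Suppose that $v\in\mathcal K$, $x\in\mathcal G$, and $\delta\ge0$ satisfy*

$$(\forall z\in\mathcal K)\quad\langle z-v\mid Gz\rangle\ge\beta\|Xz-x\|\,(\|Xz-x\|-\delta).\tag{13}$$

*Then, for every $n\in\mathbb N$ and with $t=t_{0,n}$,*
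$$\|Xz_n-x\|\le C\big(\delta\ln(1+t)+t^{-1/4}\|z_0-v\|+\mathsf S_n\big).$$

*Proof.* Since $G$ is monotone and continuous, it is maximal monotone. For $j\in\mathbb N$, set $v_j=J_{2^jG}v$, so that $v_j-v=-2^jGv_j$. Taking $z=v_j$ in (13) gives
$$2^j\|Gv_j\|^2\le\beta\|Xv_j-x\|\,(\delta-\|Xv_j-x\|).$$
Hence

$$\|Xv_j-x\|\le\delta,\qquad\|Gv_j\|\le C\delta2^{-j/2},\qquad\|v_j-v\|\le C\delta2^{j/2}.\tag{14}$$

Set $\hat v_j=T_{0,n}v_j$. By (8), Lemma 2.1(i)–(ii), and (14),
$$\beta\|X\hat v_j-X\hat v_{j+1}\|^2\le\|v_j-v_{j+1}\|\,(\|Gv_j\|+\|Gv_{j+1}\|)\le C\delta^2.$$
Lemma 2.1(ii) also gives $\|\hat v_L-v_L\|\le t\|Gv_L\|$. Since $t<2^{L+1}$, it follows that
$$\beta\|X\hat v_L-Xv_L\|^2\le2t\|Gv_L\|^2\le C\delta^2.$$

Now let $j=\lfloor L/2\rfloor$. The triangle inequality along $X\hat v_j,\dots,X\hat v_L,Xv_L,x$ yields
$$\|X\hat v_j-x\|\le C(L+1)\delta\le C\delta\ln(1+t).$$
Moreover, $t^{-1/4}\|v_j-v\|+t^{1/4}\|Gv_j\|\le C\delta$ by (14). It remains to apply Proposition 2.2 with $v_j$ in place of $v$. ☐

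### 2.3 Orbits that decrease a potential

**Theorem 2.4** *Let $x\in\mathcal G$, let $K>0$, and let $V\colon\mathcal K\to[0,+\infty[$ satisfy $\inf V=0$. Suppose that, for all $z,z'\in\mathcal K$ and $n\in\mathbb N$:*

(a) $V(z)-V(z')\le K\|Gz\|\,\|z-z'\|$.

(b) $V(T_nz)\le V(z)-\lambda_n\|Gz\|^2/K$.

(c) $\|Xz-x\|^2\le KV(z)$.

*If $\mathsf H_n\to0$, then $Xz_n\to x$.*

*Proof.* Here $C$ may also depend on $K$. We first show that, for $k<n$,

$$V(T_{k,n}z)\le V(z')+\frac{K^3\|z-z'\|^2}{t_{k,n}-1}.\tag{15}$$

By (b), $D_j=V(T_{k,j}z)-V(z')$ is nonincreasing in $j$. We may assume that $D_n>0$. By (a), (b), and Lemma 2.1(i),
$$D_j\le V(T_{k,j}z)-V(T_{k,j}z')\le K\|GT_{k,j}z\|\,\|z-z'\|.$$
Thus (b) gives $D_j-D_{j+1}\ge\lambda_jD_jD_{j+1}/(K^3\|z-z'\|^2)$ for $k\le j<n$. Dividing by $D_jD_{j+1}$ and summing proves (15).

Fix $v\in\mathcal K$, take $n$ so large that $L\ge3$, and use the notation of Section 2.2. By (15), (10), and (12),
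$$V(w_l)\le V(w_{l+1})+C2^{-l}F_l^2\qquad(3\le l\le L).$$
In addition, $V(w_{L+1})\le V(v)$, $V(s_3)\le V(w_3)$, and $\|z_n-s_3\|\le F_0+F_1+F_2$. Using (c), the Lipschitz continuity of $X$, and (11), we obtain
$$\|Xz_n-x\|^2\le C\Big(V(v)+\frac{\|z_0-v\|^2}{t_{0,n}}+\mathsf H_n\Big).$$
Let $n\to+\infty$ and then take the infimum over $v$. ☐

**Remark 2.5** Several ingredients come from earlier work.

(i) The monotonicity and the $n^{-1/2}$ decay of the residuals of exact orbits are standard. Davis and Yin [10] combine them with an inequality of type (8) to get a nonergodic rate for strongly convex problems.

(ii) Bravo, Cominetti, and Pavez-Signé [4] bound the residuals of inexact Krasnosel'skiĭ–Mann iterations by a convolution of the errors with a kernel of exponent $1/2$, under a boundedness assumption.

(iii) Restarting an exact orbit from a perturbed iterate is used in [8], and dyadic epochs counted from the last iterate appear in [11]. Trading residual against distance along the resolvent path, as in (14), is an idea from nonlinear interpolation [5]. The proof of (15) is the usual one for the gradient method.

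## 3 Splitting for the resolvent of the closure of the sum

### 3.1 Strong convergence

Routine (16) below is that of [6, Theorem 2.8]. Routine (17) is that of [6, Theorem 3.3], with relaxations added and the index of $x_n$ shifted by one.

**Theorem 3.1** *Let $A$ be as in (1), let $r\in\mathcal H$, let $\gamma>0$, and suppose that (3) holds. Let $a_{i,n}\in\mathcal H$ satisfy $\|a_{i,n}\|\le\varepsilon_n$. Generate $(x_n)_{n\in\mathbb N}$ either by*

$$z_{i,0}\in\mathcal H,\qquad
\left\lfloor\begin{array}{l}
y_{i,n}=J_{\frac{\gamma}{\gamma+1}A_i}\Big(\dfrac{z_{i,n}+\gamma r}{\gamma+1}\Big)+a_{i,n}\\[2mm]
x_n=\sum_i\omega_iy_{i,n},\quad p_n=\sum_i\omega_iz_{i,n}\\[1mm]
z_{i,n+1}=z_{i,n}+\lambda_n(2x_n-p_n-y_{i,n})
\end{array}\right.\tag{16}$$

*or by*

$$z_{i,0}=r,\qquad
\left\lfloor\begin{array}{l}
y_{i,n}=J_{A_i}z_{i,n}+a_{i,n}\\[1mm]
x_n=\sum_i\omega_iy_{i,n}\\[1mm]
z_{i,n+1}=z_{i,n}+\lambda_n(x_n-y_{i,n}).
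\end{array}\right.\tag{17}$$

(i) *Suppose that $\bar x=J_{\overline A}r$ exists. There is a constant $C$, depending only on $\bar\lambda$ and $\gamma$, such that, for all $n\in\mathbb N$ and $R>0$,*

$$\|x_n-\bar x\|\le C\Big(\Delta(R)\ln(1+t_{0,n})+\frac{R+\max_i\|z_{i,0}-\bar x\|}{t_{0,n}^{1/4}}+\mathsf S_n\Big)+\varepsilon_n.\tag{18}$$

(ii) *Suppose that $\Delta(R)\ln R\to0$ as $R\to+\infty$, that $\varepsilon_n\to0$, and that $\mathsf S_n\to0$. Then $J_{\overline A}r$ exists and $x_n\to J_{\overline A}r$.*

*Proof.* As in [6], we work in $\boldsymbol{\mathcal H}=\mathcal H^m$ with scalar product $\sum_i\omega_i\langle y_i\mid y_i'\rangle$. Let $\boldsymbol D$ be its diagonal, $P$ the projector onto $\boldsymbol D$, and $Q=\mathrm{Id}-P$. For $x\in\mathcal H$, write $\boldsymbol x=(x,\dots,x)$. Set $\boldsymbol a_n=(a_{i,n})_i$ and
$$\boldsymbol B\colon\boldsymbol y\mapsto\prod_{i=1}^m(A_iy_i+y_i-r).$$
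This operator is maximal monotone and 1-strongly monotone.

For (16), set $\boldsymbol z_n=(z_{i,n})_i$ and

$$\mathcal K=\boldsymbol{\mathcal H},\quad Y=J_{\gamma\boldsymbol B},\quad G=P(\mathrm{Id}-Y)+QY,\quad X=Y,\quad\beta=\gamma,\quad e_n=(P-Q)\boldsymbol a_n.\tag{19}$$

For (17), set $\boldsymbol z_n=(z_{i,n}-r)_i$ and

$$\mathcal K=\boldsymbol D^\perp,\quad Y=\boldsymbol B^{-1},\quad G=QY,\quad X=PY,\quad\beta=1,\quad e_n=-Q\boldsymbol a_n.\tag{20}$$

In both cases $(y_{i,n})_i=Y\boldsymbol z_n+\boldsymbol a_n$, the sequence $(\boldsymbol z_n)$ lies in $\mathcal K$ and satisfies (7), and

$$(\forall x\in\mathcal H)\quad\|x_n-x\|\le\|X\boldsymbol z_n-\boldsymbol x\|+\varepsilon_n.\tag{21}$$

In case (20), inequality (6) restates the strong monotonicity of $\boldsymbol B$. In case (19), it follows from that of $\gamma\boldsymbol B$ and the identity

$$g=P(\zeta-\eta)+Q\eta\quad\Rightarrow\quad\langle\zeta\mid g\rangle=\|g\|^2+\langle\zeta-\eta\mid\eta\rangle,\tag{22}$$

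applied with $\zeta=z-z'$ and $\eta=Yz-Yz'$.

(i): Let $x$ and $\boldsymbol u=(u_i)_i$ be admissible in (2), and set $d=x+\sum_i\omega_iu_i-r$ and $\delta=\|d\|$. Then $Q\boldsymbol u+\boldsymbol d\in\boldsymbol B\boldsymbol x$. We verify (13), with $\boldsymbol x$ in place of $x$. Take $z\in\mathcal K$ and set $\eta=Yz-\boldsymbol x$.

In case (20), let $v=Q\boldsymbol u$. Strong monotonicity gives $\langle z-v-\boldsymbol d\mid\eta\rangle\ge\|\eta\|^2$. Since $z-v\in\boldsymbol D^\perp$ and $\boldsymbol d\in\boldsymbol D$, we get
$$\langle z-v\mid Gz\rangle\ge\|P\eta\|^2-\delta\|P\eta\|.$$

In case (19), let $v=\boldsymbol x+\gamma Q\boldsymbol u$ and $\zeta=z-v$. Strong monotonicity gives $\langle\zeta-\eta-\gamma\boldsymbol d\mid\eta\rangle\ge\gamma\|\eta\|^2$. Since $Gz=P(\zeta-\eta)+Q\eta$, (22) yields
$$\langle z-v\mid Gz\rangle\ge\gamma\|\eta\|^2-\gamma\delta\|\eta\|.$$

Thus Theorem 2.3 applies in both cases. As $x=J_A(r+d)$, we have $\|x-\bar x\|\le\delta$, and therefore
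$$\|\boldsymbol z_0-v\|\le C\big(R+\max_i\|z_{i,0}-\bar x\|+\delta\big).$$
Combining these facts with (21) and letting $\delta\downarrow\Delta(R)$ gives (18).

(ii): Since $\Delta(R)\to0$, $J_{\overline A}r$ exists. Take $R=t_{0,n}^{1/8}$ in (18). ☐

**Remark 3.2**

(i) Summable tolerances satisfy $\mathsf S_n\to0$ by dominated convergence. Hence Theorem 3.1 contains [6, Theorem 3.3], as well as [6, Theorem 2.8] when $\sup_n\lambda_n<2$.

(ii) If $\inf_n\lambda_n>0$, the two conditions on the tolerances reduce to $\sum_{k<n}\varepsilon_k(n-k)^{-1/4}\to0$. This holds if $\varepsilon_n=o(n^{-3/4})$. By Hölder's inequality, it also holds if $\sum_n\varepsilon_n^p<+\infty$ for some $p\in[1,4/3[$.

**Example 3.3** Let $\mathcal H=L^2(\mathbb T^d)$, and let $A_i$ be the skew-adjoint transport operator $b_i\cdot\nabla$ of a smooth divergence-free vector field $b_i$. The condition on $\Delta$ then holds for every $r$ in a Sobolev space $H^s$ with $0<s\le1$.

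To see this, let $(\varphi_\sigma)$ be the flow of $\sum_i\omega_ib_i$ and let $\tilde r$ be the Fourier truncation of $r$ at frequency $e^T$. Set $x=\int_0^Te^{-\sigma}\tilde r\circ\varphi_{-\sigma}\,d\sigma$. Then $x+Ax=\tilde r-e^{-T}\tilde r\circ\varphi_{-T}$ is within $O(e^{-sT})$ of $r$. Gronwall's inequality gives $\|A_ix\|=O(e^{cT})$ for some $c>0$. Hence $\Delta(R)=O(R^{-s/c})$.

The range condition may fail for such $r$. If $m=2$, $\omega_1=\omega_2$, and $b_2=-b_1$ is a nonzero constant field, then $\operatorname{ran}(\mathrm{Id}+A)=\operatorname{dom}A_1$, which contains no $H^s$ with $s<1$.

### 3.2 Necessity of the conditions

We build operators for which the algorithms compute averages of the partial sums of a prescribed trigonometric polynomial. The norm in the next lemma is modeled on the "required supply" of dissipative systems theory [17]. For $\xi=(\xi_0,\dots,\xi_{M-1})\in\mathbb R^M$ and $s\in\mathbb R$, write $s\triangleright\xi=(s,\xi_0,\dots,\xi_{M-2})$. The Euclidean norm and scalar product are $|\xi|$ and $\theta\cdot\xi$.

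**Lemma 3.4** *Let $\theta\in\mathbb R^M$ satisfy $|\sum_j\theta_j\zeta^j|\le1/2$ on the unit circle. There is a Hilbert norm $\|\cdot\|_\theta\le|\cdot|$ on $\mathbb R^M$ such that, for all $s$ and $\xi$,*
$$\|s\triangleright\xi\|_\theta^2+(\theta\cdot\xi)^2\le s^2+\|\xi\|_\theta^2.$$

*Proof.* For $\xi\in\ell^2(\mathbb N)$, set
$$(\Theta\xi)_j=\sum_{k<M}\theta_k\xi_{j+k},\qquad q(\xi)=\sum_{j\ge0}\xi_j^2-\sum_{j\ge1}(\Theta\xi)_j^2.$$
By Plancherel's theorem, $\|\Theta\|\le1/2$. Thus the quadratic form $q$ satisfies $\frac34|\xi|^2\le q(\xi)\le|\xi|^2$. Moreover,
$$q(s,\xi_0,\xi_1,\dots)+(\Theta\xi)_0^2=s^2+q(\xi).$$
For $\xi\in\mathbb R^M$, let $\|\xi\|_\theta^2$ be the infimum of $q$ over all sequences whose first $M$ entries form $\xi$. This defines a quotient Hilbert norm. Taking the infimum in the last identity proves the inequality. ☐

**Theorem 3.5** *Suppose that $\mathcal H$ is infinite dimensional. Fix $m\ge2$, the weights, $\gamma$, parameters satisfying (3), tolerances $(\varepsilon_n)$, and one of the routines (16) and (17). Let $\phi\colon[1,+\infty[\to[0,+\infty[$ be nonincreasing. The following are equivalent.*

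(i) *$(x_n)$ converges strongly for every choice of maximal monotone operators, of $r$, of starting points allowed by the routine, and of errors such that $\Delta(R)\le\phi(R)$ for large $R$ and $\|a_{i,n}\|\le\varepsilon_n$.*

(ii) *$\phi(R)\ln R\to0$, $\varepsilon_n\to0$, and $\mathsf S_n\to0$.*

*Proof.* Theorem 3.1 gives (ii)⇒(i). We show that (i) fails if any of the three conditions in (ii) fails.

*Case 1: $\varepsilon_n\not\to0$.* Let $r=0$, let each $A_i$ be the normal cone operator of $\{0\}$, and let $a_{i,n}=\varepsilon_no_n$, where $(o_n)$ is orthonormal. Then $\Delta=0$, and $x_n=\varepsilon_no_n$ is not a Cauchy sequence.

*Construction for the remaining cases.* Set $(\kappa,\nu)=(1/(\gamma+1),\gamma/(\gamma+1))$ for (16), and $(\kappa,\nu)=(1,1)$ for (17). Given $\theta$ as in Lemma 3.4, define on the block $\mathbb R\oplus(\mathbb R^M,\|\cdot\|_\theta)\oplus\mathbb R$ the linear operators
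$$U_1(s,\xi,o)=(0,\,s\triangleright\xi,\,\theta\cdot\xi),\qquad U_i(s,\xi,o)=(0,\,0\triangleright\xi,\,0)\quad(i\ge2).$$
They are nonexpansive and $U_i^{M+2}=0$. Hence $J_i=(\mathrm{Id}-U_i)/2$ is firmly nonexpansive and invertible. The linear operator $A_i=(J_i^{-1}-\mathrm{Id})/\nu$ is therefore monotone, and

$$J_{\nu A_i}=J_i,\qquad\|A_i\|\le(2M+3)/\nu.\tag{23}$$

Take the Hilbert direct sum of such blocks for a sequence $(\theta^l)_{l\in\mathbb N}$. The direct sums, still denoted by $A_i$, are maximal monotone. Identify this space with a subspace of $\mathcal H$, and let all operators and data vanish on its orthogonal complement.

Let $(s_l)\in\ell^2$. For (17), let $r$ have block components $(s_l,0,0)$. For (16), let $r$ have components $\big(\frac{2-\kappa}{2-2\kappa}s_l,0,0\big)$ and let each $z_{i,0}$ have components $(s_l/2,0,0)$. Let $b_n$ have components $(0,b_n^l,0)$, with $\|b_n\|\le\varepsilon_n$, and set
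$$a_{1,n}=-(1-\omega_1)b_n,\qquad a_{i,n}=\omega_1b_n\quad(i\ge2).$$

Let $w_{i,n}=\kappa z_{i,n}+(1-\kappa)r$ be the point at which $J_i$ is evaluated. By induction, $w_{2,n}=\dots=w_{m,n}$, and the first coordinate of each $w_{i,n}$ in block $l$ equals $s_l$. The difference $d_n=w_{1,n}-w_{2,n}$ satisfies $d_{n+1}=d_n-\kappa\lambda_n(y_{1,n}-y_{2,n})$. With $\mu_n=\kappa\lambda_n/2\in\,]0,1[$, its middle component $\xi_n^l$ in block $l$ therefore obeys
$$\xi_0^l=0,\qquad\xi_{n+1}^l=(1-\mu_n)\xi_n^l+\mu_n(s_l\triangleright\xi_n^l)+2\mu_nb_n^l.$$
Let $Z_{k,n}$ be a sum of independent Bernoulli variables with parameters $\mu_k,\dots,\mu_{n-1}$. Solving the recursion gives

$$\xi_n^l(j)=s_l\,\mathbb P(Z_{0,n}>j)+2\sum_{k<n}\mu_k\sum_{i=0}^j\mathbb P(Z_{k+1,n}=j-i)\,b_k^l(i).\tag{24}$$

Set $\bar w_n=\sum_i\omega_iw_{i,n}$. Since $\sum_i\omega_ia_{i,n}=0$,

$$x_n=\sum_i\omega_iJ_i\bar w_n+\omega_1(1-\omega_1)(J_1-J_2)d_n.\tag{25}$$

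For (17), $\bar w_n=r$. For (16), $\bar w_n=\kappa p_n+(1-\kappa)r$ and $p_{n+1}=(1-\lambda_n)p_n+\lambda_nx_n$.

Suppose that $(x_n)$ converges strongly. By (3) and (5), so does $(\bar w_n)$. By (25), so does $((J_1-J_2)d_n)$, whose block components must then tend to 0 as $l\to+\infty$, uniformly in $n$. The last coordinate of its $l$th component is $-\theta^l\cdot\xi_n^l/2$. We have shown that

$$(x_n)\text{ converges strongly}\quad\Rightarrow\quad\lim_{l\to+\infty}\sup_{n}|\theta^l\cdot\xi_n^l|=0.\tag{26}$$

*Case 2: $\phi(R)\ln R\not\to0$.* Choose $c>0$ and integers $N_l\ge2$ such that $N_{l+1}\ge N_l^2$ and $\phi(N_l)\ge c/\ln N_l$. Take $b_n=0$ and $s_l=\sigma/\ln N_l$, where $\sigma>0$ will be small. In block $l$, write $N=N_l$, let $M=2N+1$, and set
$$\theta_N^l=0,\qquad\theta_j^l=\frac1{8(N-j)}\quad(j\ne N).$$
These are the coefficients of a Fejér polynomial [18, Chapter VIII]. Lemma 3.4 applies because of the classical bound $|\sum_{k=1}^N\sin(k\alpha)/k|\le2$.

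Let $N_l\le R<N_{l+1}$, and let $r'$ be the projection of $r$ onto blocks $0,\dots,l$. Their sum is finite dimensional, so $x=J_Ar'$ exists and $\|x\|\le\|r\|$. If $\sigma$ is small enough, independently of $l$, then (23) and $s_{j+1}\le s_j/2$ give
$$\|A_ix\|\le(4N_l+5)\|r\|/\nu\le N_l\le R,\qquad\|r-r'\|\le c/\ln N_{l+1}\le\phi(R).$$
Thus $\Delta(R)\le\phi(R)$ for $R\ge N_0$.

In block $l$, set $\Sigma(k)=\sum_{j<\min\{k,M\}}\theta_j^l$. For every $k\in\mathbb N$,
$$\Sigma(k)\ge\max\Big\{0,\ \frac18\ln\frac{N}{|k-N|+1}\Big\}.$$
Choose $n$ such that $N-1\le\mathbb EZ_{0,n}\le N$. The variance of $Z_{0,n}$ is at most $N$. By Chebyshev's inequality, $|Z_{0,n}-N|\le2\sqrt N+1$ with probability at least $3/4$. For large $l$, (24) yields

$$\theta^l\cdot\xi_n^l=s_l\,\mathbb E\,\Sigma(Z_{0,n})\ge\frac{3s_l}{32}\ln\frac N{2\sqrt N+2}\ge\frac{s_l\ln N_l}{32}.\tag{27}$$

The right-hand side equals $\sigma/32$. By (26), $(x_n)$ does not converge strongly.

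*Case 3: $\mathsf S_n\not\to0$.* Take $s_l=0$, so that $r=0$ and $\Delta=0$. For fixed $k$, the $k$th term of $\mathsf S_n$ tends to 0. Hence there exist $c>0$ and integers $0=n_0<n_1<\cdots$ such that
$$\sum_{n_l\le k<n_{l+1}}\lambda_k\varepsilon_k\,t_{k+1,n_{l+1}}^{-1/4}\ge c.$$
In block $l$, write $n=n_{l+1}$, and take $M=n$ and $\theta^l=(0,\dots,0,1/2)$. For $n_l\le k<n$, define the probability vector $\pi_k\in\mathbb R^M$ by $\pi_k(i)=\mathbb P(Z_{k+1,n}=M-1-i)$, and set $b_k^l=\varepsilon_k\pi_k/|\pi_k|$. For all other $k$, set $b_k^l=0$. Then $\|b_k\|\le\varepsilon_k$ for every $k$.

The variance of $Z_{k+1,n}$ is at most $t_{k+1,n}$. Hence $\pi_k$ puts mass at least $3/4$ on a set of at most $5\sqrt{t_{k+1,n}}$ indices. By the Cauchy–Schwarz inequality, $|\pi_k|\ge t_{k+1,n}^{-1/4}/3$. Now (24) gives
$$\theta^l\cdot\xi_n^l=\sum_{n_l\le k<n}\mu_k\varepsilon_k|\pi_k|\ge\kappa c/6,$$
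and (26) again rules out strong convergence. ☐

**Remark 3.6** In Case 2, $\operatorname{ran}(\mathrm{Id}+A)$ is dense, so $\overline A$ is maximal monotone. Take instead $N_l=2^{2^l}$ and $s_l=l2^{-l}$. The right-hand side of (27) is then unbounded. If $(x_n)$ were bounded, $(\bar w_n)$ would be bounded by (5), and (25) would bound the numbers $\theta^l\cdot\xi_n^l$. Thus either routine can produce an unbounded sequence $(x_n)$ with no errors, with linear operators, and with $J_{\overline A}$ defined on all of $\mathcal H$.

## 4 Splitting for the proximity operator of the sum

For subdifferentials we use Theorem 2.4, with potentials supplied by duality. We keep the product space notation of the proof of Theorem 3.1. The following fact is standard.

**Lemma 4.1** *Let $\psi\in\Gamma_0(\boldsymbol{\mathcal H})$ be $\beta$-strongly convex, with $\operatorname{dom}\psi\cap\boldsymbol D\ne\varnothing$, and let $\boldsymbol x$ minimize $\psi$ over $\boldsymbol D$. For $q\in\boldsymbol D^\perp$, set $\Phi(q)=\psi^*(q)+\psi(\boldsymbol x)$. Then*
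$$\Phi(q)\ge\frac\beta2\|\nabla\psi^*(q)-\boldsymbol x\|^2\quad\text{and}\quad\inf\Phi=0.$$

*Proof.* The $\beta$-strongly convex function $\psi-\langle q\mid\cdot\rangle$ attains its minimum $-\psi^*(q)$ at $\nabla\psi^*(q)$, and its value at $\boldsymbol x$ is $\psi(\boldsymbol x)$. This gives the inequality.

For $w\in\boldsymbol D^\perp$, set $\varphi(w)=\inf\psi(w+\boldsymbol D)$. The sublevel sets of $\psi$ are weakly compact, and those of $\varphi$ are their images under $Q$. Hence $\varphi\in\Gamma_0(\boldsymbol D^\perp)$. Since $\varphi^*=\psi^*|_{\boldsymbol D^\perp}$, we get $-\inf\varphi^*=\varphi^{**}(0)=\varphi(0)=\psi(\boldsymbol x)$. ☐

**Theorem 4.2** *Fix $m\ge2$, weights as in (1), $\gamma>0$, parameters satisfying (3), and one of the routines (16) and (17). Consider the condition*

$$\varepsilon_n\to0\quad\text{and}\quad\mathsf H_n\to0.\tag{28}$$

(i) *Let $f_1,\dots,f_m\in\Gamma_0(\mathcal H)$ satisfy $\bigcap_i\operatorname{dom}f_i\ne\varnothing$, set $f=\sum_i\omega_if_i$, and let $r\in\mathcal H$. Run the routine with $A_i=\partial f_i$ and $\|a_{i,n}\|\le\varepsilon_n$. If (28) holds, then $x_n\to\operatorname{prox}_fr$.*

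(ii) *Suppose that $\mathcal H$ is infinite dimensional and that (28) fails. Then there exist indicator functions $f_i$ of closed vector subspaces and errors with $\|a_{i,n}\|\le\varepsilon_n$ such that, for $r=z_{i,0}=0$, we have $x_n\not\to\operatorname{prox}_fr$.*

*Proof.* (i): Set $x=\operatorname{prox}_fr$ and $h(\boldsymbol y)=\sum_i\omega_if_i(y_i)+\frac12\|\boldsymbol y-\boldsymbol r\|^2$. Then $\partial h=\boldsymbol B$, and $\boldsymbol x$ minimizes $h$ over $\boldsymbol D$. By (21), it suffices to find a potential $V$ as in Theorem 2.4.

For (17), apply Lemma 4.1 to $\psi=h$ and take $V=\Phi$. Here $Y=\nabla h^*$, so $V$ is convex with nonexpansive gradient $G$. Convexity gives (a). The descent lemma gives $V(T_nz)\le V(z)-\tau\lambda_n\|Gz\|^2$, hence (b). Lemma 4.1 gives (c) and $\inf V=0$.

For (16), apply Lemma 4.1 to the $\gamma$-strongly convex function $\psi=\gamma h+\frac12\|Q\cdot\|^2$. Since $z-Yz\in\gamma\partial h(Yz)$, we have $Yz=\nabla\psi^*(Qz+PGz)$. As $\nabla\psi^*$ is $1/\gamma$-Lipschitz continuous,

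$$\|Yz-\nabla\psi^*(Qz)\|\le\|PGz\|/\gamma.\tag{29}$$

Set $b=(1+1/\gamma)^2$, $M_1=(b+1/2)/\tau$, $M_2=(4b+M_1/\tau)/(2\gamma)$, and
$$V(z)=\Phi(Qz)+M_1\|PGz\|^2+M_2\|Gz\|^2.$$

Property (c) follows from (29) and Lemma 4.1. Since $QY=QG$, (29) also gives $\|\nabla\Phi(Qz)\|\le(1+1/\gamma)\|Gz\|$. Property (a) then follows from the convexity of $\Phi$ and of $\|\cdot\|^2$, and the nonexpansiveness of $G$.

To prove (b), write $\lambda=\lambda_n$, $g=Gz$, $z^+=z-\lambda g$, $g^+=Gz^+$, and $d=\|Yz^+-Yz\|$. We have $Pg^+=(1-\lambda)Pg-P(Yz^+-Yz)$. By (5), $\|Pg^+\|\le(1-\tau\lambda)\|Pg\|+d$, and convexity of the square gives

$$\|Pg^+\|^2-\|Pg\|^2\le-\tau\lambda\|Pg\|^2+\frac{d^2}{\tau\lambda}.\tag{30}$$

By (29) at $z^+$, $\|\nabla\psi^*(Qz^+)-Yz\|\le\sqrt b\,(\|Pg\|+d)$. Since $\langle Yz\mid Qg\rangle=\|Qg\|^2$, convexity and Young's inequality yield

$$\Phi(Qz^+)-\Phi(Qz)\le-\lambda\langle\nabla\psi^*(Qz^+)\mid Qg\rangle\le-\frac\lambda2\|Qg\|^2+\lambda b(\|Pg\|^2+d^2).\tag{31}$$

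Lemma 2.1(ii) gives $\|g^+\|^2-\|g\|^2\le-2\gamma d^2/\lambda$. Add $M_2$ times this inequality and $M_1$ times (30) to (31). The coefficient of $d^2/\lambda$ is $(\lambda^2-4)b\le0$, so
$$V(z^+)\le V(z)-\lambda\|g\|^2/2.$$

Finally, given $q\in\boldsymbol D^\perp$, set $y=\nabla\psi^*(q)$ and $z=q+Py$. Then $z-y=q-Qy\in\gamma\partial h(y)$, so $Yz=y$ and $Gz=Q(y-\boldsymbol x)$. Lemma 4.1 gives $V(z)\le(1+2M_2/\gamma)\Phi(q)$. Hence $\inf V=0$.

(ii): If $\varepsilon_n\not\to0$, use Case 1 of the proof of Theorem 3.5. We may thus assume that $\varepsilon_n\to0$ and $\mathsf H_n\not\to0$. Let $\kappa$ be as in that proof.

We first work in the plane, with $r=0$ and the indicator functions of lines $W_1\ne W_2=\dots=W_m$ through 0. Then $Y=\kappa P_{\boldsymbol W}$, where $P_{\boldsymbol W}$ is the projector onto $\boldsymbol W=\prod_iW_i$. We claim that there exist $\mu_0\in\,]0,1/4]$ and $c_1>0$ with the following property. For every $\mu\in\,]0,\mu_0]$, one can choose the lines and a unit vector $v\in\mathcal K$ so that

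$$Gv=\mu v\quad\text{and}\quad\|PYv\|^2\ge c_1\mu.\tag{32}$$

Let $c^2=1-s^2$, with $c,s>0$, be the largest eigenvalue of $\sum_i\omega_iP_{W_i}$, and let $d$ be a corresponding unit eigenvector. As the angle between the lines varies, $s$ takes every sufficiently small positive value. Since $PP_{\boldsymbol W}\boldsymbol d=c^2\boldsymbol d$, the vectors $w=P_{\boldsymbol W}\boldsymbol d/c$ and $d'=Qw/s$ have norm 1 and satisfy
$$w=c\boldsymbol d+sd',\qquad P_{\boldsymbol W}\boldsymbol d=cw,\qquad P_{\boldsymbol W}d'=sw.$$

For (17), take $s^2=\mu$ and $v=d'$. Then $Gv=\mu v$ and $\|PYv\|^2=\mu(1-\mu)$.

For (16), $G$ acts on the span of $(\boldsymbol d,d')$ through the matrix
$$\begin{pmatrix}1-\kappa c^2&-\kappa cs\\ \kappa cs&\kappa s^2\end{pmatrix}.$$
It has the eigenvalue $\mu$ when $\kappa s^2=\mu(1-\kappa-\mu)/(1-2\mu)$, which can be arranged for small $\mu$. For a unit eigenvector $v$, (22) gives $\mu(1-\mu)=\langle v-Yv\mid Yv\rangle=\gamma\|Yv\|^2$. Also $\|QYv\|\le\|Gv\|=\mu$. Hence $\|PYv\|^2\ge\mu(1-\mu)/\gamma-\mu^2$, and (32) follows.

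Form the Hilbert direct sum of these planar configurations for the eigenvalues $\mu_l=2^{-l}\mu_0$, with eigenvectors $v_l$, and embed it in $\mathcal H$. Any fixed finite set of tolerances makes a vanishing contribution to $(\sum_l2^{-l}E_l^2)^{1/2}$ as $n\to+\infty$. By (11), there exist $c_2>0$ and integers $0=n_0<n_1<\cdots$ such that, for every $j$,
$$\sum_l2^{-l}\Big(\sum_{k\in I_{j,l}}\lambda_k\varepsilon_k\Big)^2\ge c_2,\qquad I_{j,l}=\{k\mid n_j\le k<n_{j+1},\ 2^l\le t_{k+1,n_{j+1}}<2^{l+1}\}.$$

Let $\omega=\min_i\sqrt{\omega_i}$. For $k\in I_{j,l}$, set $\boldsymbol a_k=\omega\varepsilon_k(P-Q)v_l$. Then $\|a_{i,k}\|\le\varepsilon_k$, and $e_k=\omega\varepsilon_kv_l$ in both (19) and (20).

Each step multiplies the coefficient of $v_l$ in the state by a positive factor, so all errors contribute nonnegatively to this coefficient. Let $n=n_{j+1}$. For $k\in I_{j,l}$,
$$\prod_{k<i<n}(1-\lambda_i\mu_l)\ge1-\mu_lt_{k+1,n}\ge1/2.$$
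The coefficient of $v_l$ in $\boldsymbol z_n$ is therefore at least $(\omega/2)\sum_{k\in I_{j,l}}\lambda_k\varepsilon_k$. The vectors $PYv_l$ are mutually orthogonal, so (32) gives
$$\|PY\boldsymbol z_n\|^2\ge c_1c_2\mu_0\omega^2/4.$$
Since $\|x_n\|\ge\|PY\boldsymbol z_n\|-\varepsilon_n$ and $\operatorname{prox}_f0=0$, the proof is complete. ☐

**Corollary 4.3** *In the setting of Theorem 4.2(i), suppose that $\inf_n\lambda_n>0$, and replace (28) by*
$$\sum_{n\in\mathbb N}\varepsilon_n^2<+\infty\quad\text{or}\quad\varepsilon_n=o(n^{-1/2}).$$
*Then $x_n\to\operatorname{prox}_fr$. In particular, if the $f_i$ are the indicator functions of closed convex sets with a common point, $(x_n)$ converges strongly to the projection of $r$ onto their intersection.*

*Proof.* Here $\mathsf H_n$ is bounded by a constant multiple of $\sum_{j,k<n}\varepsilon_j\varepsilon_k/(2n-j-k)$. The denominator is at least $n/2$ when $\min\{j,k\}\le n/2$. Applying Hilbert's double series inequality to the remaining terms bounds this sum by
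$$\frac2n\Big(\sum_{k<n}\varepsilon_k\Big)^2+\pi\sum_{n/2<k<n}\varepsilon_k^2.$$
Under either hypothesis, both terms tend to 0. ☐

**Remark 4.4**

(i) For (17) with $\lambda_n\equiv1$ and $\varepsilon_n\equiv0$, we recover [6, Theorem 4.2 and Corollary 4.3]. Other variants of Dykstra splitting are studied in [15].

(ii) The reading of the Dykstra-like method as a dual forward–backward iteration appears in [7], where summable errors are treated under a qualification condition. Adding residual terms to an objective to obtain a decreasing quantity for the Douglas–Rachford method is an idea used in [10], under a restriction on the step size.

(iii) Bounds allowing nonsummable errors are known for the averaged iterates of proximal gradient methods when a minimizer exists [16]. For the last Douglas–Rachford iterate, Liu and Hu [13] bound the square root of the objective gap in terms of the distance to a fixed point and of $\sum_{k<n}\varepsilon_k(n-k)^{-1/2}$. This sum need not tend to 0 for square-summable tolerances, and Theorem 4.2 requires no fixed point. Approximate solutions under nonsummable errors are obtained through Tikhonov regularization in [12].

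## References

[1] F. J. Aragón Artacho, R. Campoy: Computing the resolvent of the sum of maximally monotone operators with the averaged alternating modified reflections algorithm, J. Optim. Theory Appl. 181 (2019) 709–726.

[2] F. J. Aragón Artacho, R. Campoy, M. K. Tam: Strengthened splitting methods for computing resolvents, Comput. Optim. Appl. 80 (2021) 549–585.

[3] H. Attouch, J.-B. Baillon, M. Théra: Variational sum of monotone operators, J. Convex Anal. 1 (1994) 1–29.

[4] M. Bravo, R. Cominetti, M. Pavez-Signé: Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces, Math. Program. 175 (2019) 241–262.

[5] D. Brézis: Classes d'interpolation associées à un opérateur monotone, C. R. Acad. Sci. Paris Sér. A 276 (1973) 1553–1556.

[6] P. L. Combettes: Iterative construction of the resolvent of a sum of maximal monotone operators, J. Convex Anal. 16 (2009) 727–748.

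[7] P. L. Combettes, Đinh Dũng, B. C. Vũ: Dualization of signal recovery problems, Set-Valued Var. Anal. 18 (2010) 373–404.

[8] D. Cortild, C. Cartis, J. Peypouquet: Stochastic Krasnoselskii–Mann iterations: Convergence without uniformly bounded variance, arXiv:2604.22581 (2026).

[9] M. N. Dao, H. M. Phan: Computing the resolvent of the sum of operators with application to best approximation problems, Optim. Lett. 14 (2020) 1193–1205.

[10] D. Davis, W. Yin: Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions, Math. Oper. Res. 42 (2017) 783–805.

[11] P. Jain, D. Nagaraj, P. Netrapalli: Making the last iterate of SGD information theoretically optimal, SIAM J. Optim. 31 (2021) 1108–1130.

[12] B. K. Le, B. S. Mordukhovich, M. Théra: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

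[13] K. Liu, J. Hu: Sharp last-iterate objective bounds for Douglas–Rachford splitting, arXiv:2612.01305 (2026).

[14] S. Matsushita: On the convergence rate improvement of a splitting method for finding the resolvent of the sum of maximal monotone operators, arXiv:1809.04250 (2018).

[15] C. H. J. Pang: Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions, arXiv:1709.09499 (2017).

[16] M. Schmidt, N. Le Roux, F. Bach: Convergence rates of inexact proximal-gradient methods for convex optimization, Adv. Neural Inf. Process. Syst. 24 (2011) 1458–1466.

[17] J. C. Willems: Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972) 321–351.

[18] A. Zygmund: Trigonometric Series, 2nd ed., vol. I, Cambridge University Press, Cambridge, 1959.
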